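# Optimal Task Offloading with Firm Deadlines: Monotone in the Price, Arbitrary in the Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station holds tasks with firm deadlines. It serves them on an unreliable local processor, and it can offload them for a fee when an autonomous mobile agent (AMA) is present. Doan et al. described how the optimal number of offloaded tasks varies with the state. We ask how it varies, at a fixed state, with the system parameters. We show that it never increases with the ratio of the fee to the expiration penalty, so one index per state and horizon gives the optimal decisions for all costs. No such law holds for the AMA's arrival probability or the local processing probability. Take any finite increasing sequence of pairs of these probabilities in $(0,1)^2$, and prescribe any nonnegative integer for each pair. We construct one arrival distribution and one state at which these integers are the unique optimal decisions. This holds for every horizon at least the maximum deadline and for all cost ratios in a prescribed compact subinterval of $(0,1)$. The construction uses very long deadlines and lets new tasks overtake waiting ones. When overtaking is impossible, the decision is monotone in both probabilities.

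## I. Introduction

In mobile edge computing, a base station (BS) must decide which tasks to keep and which to send to a remote server. Doan, Araujo, Kranakis, Lambadaris, Viniotis and Shin [1] studied this decision when deadlines are firm and both servers are available only at random. Offloading a task early wastes a fee if the BS could have served it. Keeping it risks a larger penalty if neither server becomes available in time.

This suggests three rules of thumb. The BS should offload less when the fee rises, when the AMA comes more often, and when the local processor improves. We prove the first rule. We then show that the other two can fail according to any prescribed finite pattern.

### A. Related Works

*1) Structure of the optimal policy.* The results of [1], and of its earlier version [2], concern fixed parameters. They include the reduction to *reduced* and *lean* states, convexity of the cost in the decision, and relations between *adjacent* states. Proposition 2 of [1] compares a difference of optimal costs with the fee. Both sides of that comparison depend on the fee, so it does not show how the decision moves with it.

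*2) Effects of system parameters.* Çil, Örmeci and Karaesmen [3] study how optimal queueing controls respond to parameter changes. Vercraene, Gayon and Karaesmen [4] give sufficient conditions for monotone responses in multidimensional systems. We know of no earlier result showing that the response of a single queue to a service probability can be prescribed arbitrarily.

*3) Indexability.* Monotonicity of the optimal action in its price is Whittle's indexability [5], extended to several action levels in [6]. The closest result for deadlines is that of Yu, Xu and Tong [7], where each arm holds a single job. Here the arm is a whole buffer with an $N$-dimensional state.

*4) Tools.* We use the interval condition for deadline feasibility of Horn [8], the lattice comparison of Topkis [9], and midpoint rounding from discrete convex analysis [10]. Cumulative coordinates play a similar role in inventory theory [11], [12].

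### B. Motivation, Novelty, and Main Contributions

The probabilities in the model must be estimated, and the fee may change. It is therefore useful to know what a policy computed for one setting says about another. Our contributions are as follows.

- Theorem 1 shows that the optimal decision is nonincreasing in the ratio of fee to penalty, for every state and arrival distribution. It also gives the resulting index rule.
- Theorem 2, our main result, shows that along any finite increasing sequence of availability pairs in $(0,1)^2$, the optimal decisions can be any prescribed integers. Even a bound on how far or how often the decision moves in the wrong direction is impossible, uniformly over instances.
- Proposition 1 shows that monotonicity in both probabilities holds when every arrival has one of the two largest deadlines, so that it cannot overtake a waiting task.

### C. Organization and Notation

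Section II recalls the model and Section III gives two reformulations of it. Section IV contains the monotonicity results. Section V presents the main theorem and its construction, and Section VI concludes. All proofs are in the Appendix.

For a state $\mathbf s$, we write $|\mathbf s|$ for its number of tasks and $\bar{\mathbf s}_L$ for the state left after removing its $L$ most imminent tasks. We abbreviate $\bar{\mathbf s}_1$ to $\mathbf s'$.

## II. System Model

### A. System Components

We use the model of [1], with slots $t=0,\dots,T-1$ and $T\ge N$. The state is $\mathbf s=(n_1,\dots,n_N)$, where $n_i$ counts the tasks with deadline $i$. Each slot has four steps.

1. With probability $p_a$ the AMA is present. We call this a *visit* and write $\alpha_t=1$. The BS may then offload any number of its most imminent tasks, at cost $C_o>0$ each.
2. All deadlines decrease by one. Each task that reaches deadline $0$ expires, at cost $C_p>C_o$.
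3. A task with deadline $k$ arrives with probability $p_k$, for $1\le k\le N$. No task arrives with probability $p_0$.
4. With probability $\mu$ there is a *service opportunity*, written $\sigma_t=1$. The most imminent task, if any, is then served at no cost.

All these random events are independent.

A task that arrives in slot $t$ with deadline $k$ has *release slot* $t+1$ and *due slot* $t+k$. An initial task with deadline $i$ has release slot $0$ and due slot $i-1$. A task with due slot at least $T$ incurs no penalty and delays no task that could incur one. We discard such tasks on arrival.

### B. Offloading Decision

As in [1], $F(\mathbf s,L)$ is the minimum expected total cost when slot $0$ has a visit and exactly $L$ tasks are offloaded in it. An *optimal decision* is a minimizer of $F(\mathbf s,\cdot)$ over $\{0,\dots,|\mathbf s|\}$. A state is *reduced* if $n_1+\dots+n_j\le j-1$ for all $j$.

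Optimal decisions depend on the costs only through the ratio $\omega=C_o/C_p$. We also use
$$c=\frac{C_o}{C_p-C_o}=\frac{\omega}{1-\omega}.$$

## III. Two Reformulations of the Dynamic Program

### A. Removal Plans

The first reformulation records only how many tasks have been offloaded or have expired. With $\sigma_{-1}=0$, put
$$W(v,t)=\#\{\text{tasks with release slot}\ge v\text{ and due slot}\le t\}-\sum_{u=v-1}^{t-1}\sigma_u .$$

**Definition 1.** A *plan* is a sequence of integer random variables $Y_{-1}=0,Y_0,\dots,Y_{T-1}$, with $Y_t$ determined by the random events up to step 1 of slot $t$, such that
$$Y_t-Y_{v-1}\ge\max\{0,W(v,t)\}\qquad(0\le v\le t<T).\tag{1}$$
Its cost is $\Gamma(Y)=\mathbb E\sum_t c_t(Y_t-Y_{t-1})$, where $c_t=C_o$ at a visit and $c_t=C_p$ otherwise.

Call a policy *unrestricted* if it may choose which tasks to offload or serve, and may leave a service opportunity unused.

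**Lemma 1.** *From any starting slot and state, with or without conditioning on the presence of the AMA in that slot, unrestricted policies do no better than those of Section II. Moreover, conditionally on $\alpha_0=1$,*
$$F(\mathbf s,L)=\min\{\Gamma(Y):Y\text{ is a plan},\ Y_0=L\}\qquad(n_1\le L\le|\mathbf s|).$$

*Proof:* See Appendix A. The first assertion is essentially Lemma 2 of [2].

### B. Charging for Idleness

The second reformulation makes offloading free. It charges $1$ for each expiration and $c$ for each unused service opportunity, which we call an *idle*.

Let $V_t(\mathbf s)$ be the minimum expected charge from the start of slot $t$. Let $U_t(\mathbf s)$ be the same quantity just after step 1 of that slot. Thus
$$V_t(\mathbf s)=p_a\min_L U_t(\bar{\mathbf s}_L)+(1-p_a)U_t(\mathbf s).\tag{2}$$

**Lemma 2.** *The difference $F(\mathbf s,L)-(C_p-C_o)U_0(\bar{\mathbf s}_L)$ does not depend on $L$. Unrestricted policies cannot improve on $U_t$ or $V_t$. Adding one task to a state changes $U_t$ and $V_t$ by amounts in $[-c,1]$.*

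*Proof:* See Appendix B.

## IV. Monotonicity Properties of the Optimal Policy

### A. Dependence on the Price

**Definition 2.** The *index* $\nu_T(\mathbf s)$ of a nonempty state is the supremum of the ratios $\omega\in(0,1)$ at which $F(\mathbf s,1)\le F(\mathbf s,0)$. It is $0$ if there is no such ratio.

**Theorem 1.** *Fix the probabilities, the horizon and the state $\mathbf s$.*

1. *The increment $[F(\mathbf s,L+1)-F(\mathbf s,L)]/(C_p-C_o)$ is nondecreasing in $L$ and in $\omega$.*
2. *The smallest and the largest optimal decisions are nonincreasing in $\omega$.*
3. *The largest optimal decision is the least $L$ such that $\bar{\mathbf s}_L$ is empty or $\nu_T(\bar{\mathbf s}_L)<\omega$.*

*Proof:* See Appendix C. Monotonicity in $L$ is Lemma 2 of [1], which the same argument reproves.

**Example 1.** Let $N=T=2$, $p_1=0$ and $\mathbf s=(0,1)$, and put $q=(1-p_a)(1-\mu)$. Offloading costs $C_o$, while waiting costs $(1-\mu)p_aC_o+qC_p$. Hence $\nu_2(\mathbf s)=q/(q+\mu)$. □

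### B. Dependence on the Availability without Overtaking

In Example 1 the index decreases with $p_a$ and with $\mu$. This persists whenever new tasks join the back of the buffer.

**Proposition 1.** *Suppose that $p_k=0$ for $1\le k\le N-2$. At every state, the smallest and the largest optimal decisions are then nonincreasing in $p_a$ and in $\mu$.*

*Proof:* See Appendix D.

## V. Arbitrary Dependence on the Availability

### A. Main Result

**Theorem 2.** *Let $(p_a^{(i)},\mu^{(i)})$, $i=1,\dots,m$, be distinct points of $(0,1)^2$, with both coordinates nondecreasing in $i$. Let $L_1,\dots,L_m$ be nonnegative integers, and let $0<\varepsilon<1/2$. There exist a maximum deadline $N$, an arrival vector $(p_0,\dots,p_N)$ and a reduced state $\mathbf s$ with the following property.*

*For every $i$, every $T\ge N$ and every $\omega\in[\varepsilon,1-\varepsilon]$, the unique optimal decision at $\mathbf s$ under the pair $(p_a^{(i)},\mu^{(i)})$ is $L_i$.*

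*Proof:* See Appendix H.

Either coordinate may be held fixed. For instance, a BS may optimally offload nothing at $p_a=0.50$, a thousand tasks at $p_a=0.51$, and nothing again at $p_a=0.52$. Likewise, the index of a single state can alternate any given number of times between values below $\varepsilon$ and values at least $1-\varepsilon$. Since $T$ is unrestricted above, this is not an effect of the end of the horizon.

### B. Construction

Put $n=1+\max_iL_i$. Then $K_i=n-L_i\in\{1,\dots,n\}$ is the number of tasks, out of the $n$ most imminent, that should be kept. Define
$$q_i=(1-p_a^{(i)})(1-\mu^{(i)}),\qquad z_i=\frac{q_i}{q_i+p_a^{(i)}} .$$
Both sequences lie in $(0,1)$ and are strictly decreasing.

**Step 1.** Choose $A>0$ such that the numbers $a_i=A\ln(1/q_i)$ are not integers, $a_1>n+1$, and $a_{i+1}-a_i>n+1$. Set
$$j_i=\lfloor a_i\rfloor-K_i,\qquad j_0=0,\qquad R=j_{m+1}=j_m+1 .$$
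Then $0=j_0<j_1<\dots<j_{m+1}$.

**Step 2.** Choose $B>A$ so large that the numbers $b_i=B\ln(1/z_i)$ satisfy
$$b_1\ge R+3,\qquad b_{i+1}-b_i\ge2R+4,$$
and so that $B\ln\frac1{1-p_a^{(1)}}\ge a_m$. Set $\gamma_i=b_i-R-1$ for $i\le m$, and $\gamma_{m+1}=b_m+R+3$. Then
$$\gamma_1\ge2,\qquad \gamma_{i+1}\ge b_i+R+3\quad(1\le i\le m).\tag{3}$$

**Step 3.** For a small $\eta>0$, put
$$d=\lceil A\ln(1/\eta)\rceil,\qquad k=\lceil B\ln(1/\eta)\rceil,\qquad D_i=\lceil\eta^{-\gamma_i}\rceil,\qquad N=D_{m+1}.$$
Take $p_0=\eta$ and $p_k=1-\eta$. All arrivals thus have deadline $k$, and we call them *fresh* tasks. The state $\mathbf s$ consists of:

- $n$ *urgent* tasks, with deadline $d$;
- $R$ *reserves*, of which $j_i-j_{i-1}$ have deadline $D_i$, for $i=1,\dots,m+1$.

For small $\eta$, this state is reduced.

**Example 2.** Let $\mu=1/2$ and $p_a=1/2,\ 3/4,\ 7/8$, with prescribed decisions $0,1,0$. Then $n=2$ and $(K_i)=(2,1,2)$. Taking $A=3.1/\ln2$ gives $(a_i)=(6.2,\,9.3,\,12.4)$ and $(j_1,j_2,j_3)=(4,8,10)$. The four groups of reserves have sizes $4,4,2,1$. □

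### C. The Value of a Reserve

Fix $i$, use the $i$th pair of probabilities, and drop the index from $a_i,b_i,j_i,q_i,z_i,K_i$. Call the $j$ reserves with initial deadline at most $D_i$ *short*, and the other $R-j\ge1$ reserves *long*. Note that
$$q^d=\Theta(\eta^a),\qquad z^k=\Theta(\eta^b).$$
Here and below, $\eta$ is sufficiently small. Implied constants are uniform in $T\ge N$ and in $\omega\in[\varepsilon,1-\varepsilon]$.

A reserve is useful because it fills a service opportunity that would otherwise be wasted. The BS can obtain the same protection by holding extra fresh tasks, at an expiration risk of about $\eta^b$ per slot. Over the lifetime of a short reserve this substitute is almost free. Over the lifetime of a long reserve it is too expensive. The next three lemmas make this precise.

**Lemma 3.** *Consider a visit in a slot $t\le N/2$ at which no urgent task is present and every reserve present has deadline at least $2k^2$. Every optimal decision leaves at most $b$ fresh tasks.*

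*Proof:* See Appendix E.

**Lemma 4.** *Let $t\le k^2$, and let $\mathbf u$ be a nonempty state at slot $t$ that contains only long reserves. Then $V_t(\mathbf u')-V_t(\mathbf u)\ge c/2$.*

*Proof:* See Appendix F.

**Lemma 5.** *Let $t\le k^2$, and let $\mathbf u$ be the state at slot $t$ that contains all $R$ reserves and nothing else. Then $V_t(\mathbf u')-V_t(\mathbf u)\le O(k\eta^j)$.*

*Proof:* See Appendix G.

These lemmas explain the theorem. Keeping $r$ urgent tasks instead of $r-1$ adds an expiration risk of about $\eta^a$. It pays off only if the urgent tasks and all $j$ short reserves are used up early, which has probability about $\eta^{r+j}$. So the BS keeps $\lfloor a\rfloor-j$ urgent tasks. Better availability raises $a$, but it also turns long reserves into short ones and so raises $j$. The group sizes let us choose the second effect freely.

## VI. Conclusion and Future Research

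In the model of [1], the optimal decision is always monotone in the ratio of fee to penalty. It is monotone in the two availability probabilities when arrivals cannot overtake waiting tasks. In general, it can take any prescribed values along a finite increasing sequence of availability pairs. Decisions computed at two availability levels therefore need not bracket the decision at a level between them.

Our instances have very long deadlines, and the cost differences that determine the decision are very small. We make no claim about the size of the effect for practical parameters. It remains open to find the smallest $N$ at which a reversal occurs, and how fast the number of reversals can grow with $N$.

## Appendix A: Proof of Lemma 1

By shifting time, we may start at slot $0$. The argument is pathwise, so conditioning on $\alpha_0$ does not affect it.

*From policies to plans.* Given an unrestricted policy, let $Y_t$ count the tasks offloaded or expired in slots $0,\dots,t$. Each task counted in $W(v,t)$ is either served in one of the slots $v-1,\dots,t-1$, or offloaded or expired in one of the slots $v,\dots,t$. Hence (1) holds. The policy has expected cost at least $\Gamma(Y)$. If it offloads $L\ge n_1$ most imminent tasks in slot $0$, then $Y_0=L$.

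*From plans to policies.* Given a plan $Y$, define a policy of the kind in Section II, together with a counter $Z$, where $Z_{-1}=0$. At a visit in slot $t$, the policy requests $Y_t-Z_{t-1}$ offloads, and it empties the buffer if fewer tasks are present. The counter $Z_t$ is the total number of requests and expirations in slots $0,\dots,t$.

We show by induction that $Z_t\le Y_t$, with equality at visits. The induction hypothesis makes all requests nonnegative. If no task expires in slot $t$, the claim for $t$ is immediate.

Suppose that a task expires in slot $t$. Call a task *early* if its due slot is at most $t$. Let $v\le t$ be the smallest nonnegative index such that an early task is present after step 2 of each slot $v,\dots,t-1$. Then:

- By minimality of $v$, every early task present from step 3 of slot $v-1$ onward has release slot at least $v$. This is trivial if $v=0$.
- An early task is present at each service opportunity in slots $v-1,\dots,t-1$, so each of these serves an early task.
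- An early task remains after step 1 of each slot $v,\dots,t$, so every request in these slots offloads an early task.
- Every task that expires in slots $v,\dots,t$ is early, and no early task remains after step 2 of slot $t$.

Therefore $Z_t-Z_{v-1}=W(v,t)$, and so
$$Z_t\le Y_{v-1}+W(v,t)\le Y_t .$$
If slot $t$ had a visit, the expiration would give $Z_t>Y_t$. So no task expires at a visit, and the induction is complete.

With $c_T=0$, the policy pays at most
$$\sum_tc_t(Z_t-Z_{t-1})=\sum_t(c_t-c_{t+1})Z_t\le\sum_t(c_t-c_{t+1})Y_t=\sum_tc_t(Y_t-Y_{t-1}).$$
The inequality holds because $Z_t=Y_t$ at visits and $c_t\ge c_{t+1}$ in all other slots. If $\alpha_0=1$ and $Y_0=L\le|\mathbf s|$, the policy offloads exactly $L$ tasks in slot $0$. The two directions together prove the lemma. ∎

## Appendix B: Proof of Lemma 2

Every task is served, is offloaded, or expires. The total cost of any unrestricted policy is therefore
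$$C_o\Big(|\mathbf s|+\#\text{arrivals}-\sum_t\sigma_t+\#\text{idles}\Big)+(C_p-C_o)\,\#\text{expirations}.$$
Only the idles and the expirations depend on the policy. Together with Lemma 1, this proves the first two assertions.

A system with one extra task can ignore that task, at a charge of at most $1$. A system with one task fewer can act as if the task were present, at the charge of at most one additional idle. This proves the last assertion. ∎

## Appendix C: Proof of Theorem 1

Condition on $\alpha_0=1$, and put $f(L,c)=F(\mathbf s,L)/(C_p-C_o)$. By Lemma 1, for $n_1\le L\le|\mathbf s|$,
$$f(L,c)=\min_{Y_0=L}\big\{c\,\mathbb EY_{T-1}+\Phi(Y)\big\},\qquad \Phi(Y)=\mathbb E\sum_t(1-\alpha_t)(Y_t-Y_{t-1}).$$
The functional $\Phi$ is linear. Each constraint in (1) bounds a difference of two coordinates from below by an integer. Hence, if $Y$ and $\tilde Y$ are plans, so are the coordinatewise sequences
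$$Y\vee\tilde Y,\qquad Y\wedge\tilde Y,\qquad \lfloor(Y+\tilde Y)/2\rfloor,\qquad \lceil(Y+\tilde Y)/2\rceil .$$

*Monotonicity in $L$.* Take optimal plans for $L-1$ and $L+1$. Their two rounded averages both start at $L$ and have the same sum as the original plans. Thus $2f(L,c)\le f(L-1,c)+f(L+1,c)$.

*Monotonicity in $c$.* Let $c<\tilde c$. Take $Y$ optimal for $(L,c)$ and $\tilde Y$ optimal for $(L+1,\tilde c)$. Use $Y\vee\tilde Y$ for $(L+1,c)$ and $Y\wedge\tilde Y$ for $(L,\tilde c)$. By linearity,
$$f(L+1,c)+f(L,\tilde c)\le f(L,c)+f(L+1,\tilde c)-(\tilde c-c)\,\mathbb E(\tilde Y_{T-1}-Y_{T-1})^+ .$$
So $f(L+1,c)-f(L,c)$ is nondecreasing in $c$, and hence in $\omega$.

For $L<n_1$ the increment equals $-1$, and by Lemma 2 no increment is smaller. This proves part 1 on the whole range. Part 2 follows from part 1.

For part 3, observe that
$$F(\mathbf s,L+1)-F(\mathbf s,L)=F(\bar{\mathbf s}_L,1)-F(\bar{\mathbf s}_L,0).$$
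By part 1 and continuity in the costs, this is nonpositive exactly when $\omega\le\nu_T(\bar{\mathbf s}_L)$. Convexity in $L$ completes the proof. ∎

## Appendix D: Proof of Proposition 1

For nonempty $\mathbf s$, put
$$g_t(\mathbf s)=U_t(\mathbf s')-U_t(\mathbf s),\qquad h_t(\mathbf s)=V_t(\mathbf s')-V_t(\mathbf s),$$
and set $h_t(\mathbf 0)=c$. Convexity in $L$ and (2) give
$$h_t(\mathbf s)=p_a\max\{g_t(\mathbf s),0\}+(1-p_a)g_t(\mathbf s).\tag{4}$$
Convexity, (4) and Lemma 2 also give $h_t(\mathbf s')\ge h_t(\mathbf s)$.

If $n_1\ge1$, then $g_t(\mathbf s)=-1$. This covers every nonempty state at $t=T-1$.

Otherwise, let $\mathbf w$ be the random state obtained from $\mathbf s$ by steps 2 and 3. After step 2 all deadlines are at most $N-1$, so an arrival joins the back of the buffer. The same steps therefore take $\mathbf s'$ to $\mathbf w'$, and
$$g_t(\mathbf s)=\mathbb E\big[(1-\mu)h_{t+1}(\mathbf w)+\mu\,h_{t+1}(\mathbf w')\big].\tag{5}$$
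The convention $h_{t+1}(\mathbf 0)=c$ accounts for an idle in the smaller system.

The right side of (4) is nondecreasing in $p_a$ and in $g_t$. The right side of (5) is nondecreasing in $h_{t+1}$, and also in $\mu$ because $h_{t+1}(\mathbf w')\ge h_{t+1}(\mathbf w)$. By backward induction, $g_t$ is nondecreasing in $p_a$ and $\mu$. The increments of $F(\mathbf s,\cdot)$ are $(C_p-C_o)g_0(\bar{\mathbf s}_L)$, and the result follows. ∎

## Appendix E: Proof of Lemma 3

### A. Conventions

The following conventions apply in Appendices E–H. We use the charges of Section III-B. Two systems that we compare see the same random events. An "optimal policy" is one of the kind in Section II. The other system may use an unrestricted policy, by Lemma 2.

A quantity is *negligible* if it is smaller than every fixed power of $\eta$. Since $k=\Theta(\ln(1/\eta))$, the quantity $e^{-\Omega(k^2)}$ is negligible.

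A slot is *up* if it has an arrival and no service opportunity. It is *down* if it has a service opportunity and no arrival. Let $X$ be the random walk that moves by $+1$ in up slots and by $-1$ in down slots. Its drift is bounded below by a positive constant. The probability that it ever falls $r$ below its starting value is at most $\rho^r$, where
$$\rho=\frac{\eta\mu}{(1-\eta)(1-\mu)}=\Theta(\eta).$$
The *front* of a state consists of its urgent and fresh tasks. At the start of a slot there are at most $k$ fresh tasks.

### B. A Coupling

Let $\mathbf u$ be a state just after step 1 of a slot $t\le N/2$. Suppose that its front has $r\ge1$ tasks and that its reserves have deadlines at least $2k^2$. During the next $k^2$ slots no arrival is discarded, arrivals join the back of the front, and reserves stay behind the front.

System I follows an optimal policy from $\mathbf u$. System II starts from $\mathbf u'$, serves its most imminent task, and does not offload. Stop at the first of the following events.

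1. System I offloads some tasks. System II offloads one fewer, and the states coincide.
2. System I has an expiration. System II has one fewer, and the states coincide.
3. A service empties the front of system I.
4. A total of $k^2$ slots has been completed.

After the stop, system II also follows an optimal policy.

Before the stop, system II holds the tasks of system I except the most imminent one, neither system is charged, and the front size of system I moves with $X$. So event 3 has probability at most $\rho^r$. Event 4 has negligible probability, because it requires $X$ to rise by at most $k+n$ in $k^2$ slots.

At event 3, either both systems are empty and system II has idled once, or system I holds only reserves and system II holds one fewer. Let $\Delta\ge0$ bound the additional expected charge of system II in this case. By Lemma 2, $\Delta=c$ is always valid. We obtain
$$U_t(\mathbf u')-U_t(\mathbf u)\le-\Pr(\text{event 2})+\rho^r\Delta+\text{negligible}.\tag{6}$$

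### C. Proof

Suppose that a decision leaves a state $\mathbf u$ with $r>b$ fresh tasks. Group steps 3 and 4 of each slot with step 1 of the next slot. A group has an arrival, no service opportunity and no visit with probability $(1-\eta)q$. It has an arrival, a service opportunity and no visit with probability $(1-\eta)(1-p_a)\mu$.

The probability that $k$ groups of the first kind occur before any group of neither kind is
$$\left(\frac{(1-\eta)q}{1-(1-\eta)(1-p_a)\mu}\right)^k=z^k(1-O(\eta))^k=\Theta(\eta^b).$$
The probability that this takes $k^2$ or more slots is at most $(1-p_a)^{k^2-1}$, which is negligible.

On the remaining event, events 1, 3 and 4 cannot stop the coupling first. Without an expiration, system I would reach $r+k>k$ fresh tasks, which is impossible. Hence event 2 has probability $\Omega(\eta^b)$.

Now (6), with $\Delta=c$, gives
$$U_t(\mathbf u')-U_t(\mathbf u)\le-\Omega(\eta^b)+O(\eta^{\lfloor b\rfloor+1})<0 .$$
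Offloading one more task is strictly better, so the decision was not optimal. ∎

## Appendix F: Proof of Lemma 4

System II follows an optimal policy from $\mathbf u'$. System I starts from $\mathbf u$, sets its extra reserve aside, and copies system II. If system II idles within the next $\lfloor\eta^{-(b+R+2)}\rfloor$ slots, system I serves the extra reserve at the first such idle and saves $c$. Otherwise it pays at most $1$ more than system II.

By (3), all these slots precede $D_{i+1}/2$. So the extra reserve has not expired, and Lemma 3 applies to system II at every visit.

Divide these slots into blocks of length $\ell=\lfloor b\rfloor+R$. Call a block *successful* if its first slot has a visit and all its slots are down. After that visit, system II holds at most $\lfloor b\rfloor+R-1$ tasks. It therefore idles during any successful block.

The blocks are independent, and each is successful with probability $p_a(\eta\mu)^\ell=\Omega(\eta^{b+R})$. There are $\Omega(\eta^{-(b+R+2)})$ blocks, so some block is successful with probability $1-o(1)$. Consequently
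$$V_t(\mathbf u)-V_t(\mathbf u')\le-c+o(1)\le-c/2 .\qquad∎$$

## Appendix G: Proof of Lemma 5

Put $M=\lfloor\sqrt k\rfloor$ and $H=D_i+k^2$, so that $H\le D_{i+1}/2$. System I follows an optimal policy from $\mathbf u$. System II starts from $\mathbf u'$, which has $j-1$ short reserves, and acts as follows.

- It serves its oldest fresh task if it has one, and otherwise its most imminent reserve.
- At each visit, it offloads all but its $M$ newest fresh tasks.
- At the first visit after slot $2k^2$, it also offloads its remaining short reserves.

Let $\tau$ be the first slot at or after $D_i$ that has a visit. We show that, with probability $1-O(\eta^j)$, system II reaches $\tau$ without charge and can then copy the state of system I.

### A. A Good Event

Start $X$ from $0$ at slot $t$. Let $\mathcal G$ be the event that the following hold during slots $t,\dots,H$.

- (G1) Every $k^2$ consecutive slots contain a visit.
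- (G2) The walk $X$ stays above $-j$, and it is at least $M$ after $k^2$ slots.
- (G3) The walk $X$ never falls $M/2$ or more below an earlier value. Among any $k$ consecutive slots, at most $M$ have no arrival.
- (G4) Fewer than $k-2M$ up slots occur before the first visit, and between any visit and the next.

Condition (G1) fails with negligible probability. Condition (G2) fails with probability at most $\rho^j$ plus a negligible term. Condition (G3) fails with probability $O(H\rho^{M/2}+H(k\eta)^M)$, which is negligible because $M\to\infty$.

For (G4), group each $\sigma_u$ with $\alpha_{u+1}$. A group has a visit with probability $p_a$. It has neither a visit nor a service opportunity with probability $q$. Starting from any slot, the probability of at least $l$ slots without a service opportunity before the next visit is therefore at most $z^{l-1}$. So (G4) fails with probability
$$O(Hz^{k-2M-1})=\eta^{\,b-\gamma_i-o(1)}=\eta^{\,R+1-o(1)}=O(\eta^j).$$
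Altogether, $\Pr(\mathcal G^c)=O(\eta^j)$.

### B. Behavior on the Good Event

Assume $\mathcal G$. Then $\tau\le H$. Let $Q$ be the number of fresh tasks in system II. These are always the $Q$ most recent arrivals.

*No task expires in system II.* If a fresh task expired, system II would hold all arrivals of the previous $k$ slots. Then $Q\ge k-M$ by (G3), whereas (G4) gives $Q<k-M$. The short reserves leave by slot $3k^2<D_1-1$. The long reserves are due after slot $H$.

*System II neither idles nor serves a long reserve.* Until $Q$ first reaches $M$, no fresh task is offloaded, and $Q$ is the walk $X$ reflected at zero. By (G2), this phase ends by slot $2k^2$ and contains at most $j-1$ service opportunities that find no fresh task. The short reserves fill all of these.

At any later time, $Q$ has moved with $X$ since it was last at least $M$, because offloading never takes $Q$ below $M$. So (G3) gives $Q>M/2$.

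*System II can copy system I at $\tau$.* All short reserves are due before $\tau$. By Lemma 3, after offloading at $\tau$, system I holds some long reserves and at most $b$ fresh tasks, which are the most recent arrivals. System II holds every long reserve and more than $M/2>b$ of the most recent arrivals. It can therefore offload down to exactly the state of system I.

### C. The Cost Comparison

Stop the procedure at $\tau$, at the end of the first slot in which system II is charged, or at the end of slot $H$, whichever comes first. If it stops at $\tau$ and copying is possible, system II copies the state of system I. In every case, system II then continues optimally.

When copying takes place, system II pays no more than system I. Copying fails only on $\mathcal G^c$. In that case, system II has been charged $O(1)$ before the stop, and both systems hold at most $k+R$ tasks. By Lemma 2, their optimal continuation values differ by $O(k)$. Hence
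$$V_t(\mathbf u')-V_t(\mathbf u)\le O(k)\Pr(\mathcal G^c)=O(k\eta^j).\qquad∎$$

## Appendix H: Proof of Theorem 2

Fix $i$. Let $\mathbf u_r=\bar{\mathbf s}_{n-r}$ be the state with $r$ urgent tasks and all $R$ reserves. Recall that $K+j=\lfloor a\rfloor$ and that $a$ is not an integer.

### A. Keeping $K$ Urgent Tasks Is Better than Keeping $K-1$

Start just after step 1 of slot $0$. System II follows an optimal policy from $\mathbf u_{K-1}$. System I starts from $\mathbf u_K$, serves its most imminent task, and does not offload.

Let $E$ be the event that slots $0,\dots,K+j-1$ are all down and slots $1,\dots,K+j-1$ have no visit. Then $\Pr(E)=\Theta(\eta^{\lfloor a\rfloor})$.

If $E$ occurs, both systems continue optimally from the start of slot $K+j$. Otherwise, at the first visit after slot $0$, system I offloads down to the state that system II chooses, and it copies system II from then on.

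This is possible because, before that visit, system I holds the tasks of system II and at most one more. During this period system I idles only when system II does. It has at most one more expiration in total, and only if it has an expiration before the first visit.

Such an expiration arises in one of two ways.

- An urgent task expires. This requires no visit in slots $1,\dots,d-1$ and fewer than $n$ service opportunities in slots $0,\dots,d-2$. The probability is $O(d^nq^d)=O(d^n\eta^a)$.
- Another task expires. This requires no visit in slots $1,\dots,k$. By the choice of $B$, the probability is at most $(1-p_a)^k\le\eta^a$.

On $E$, neither system is charged before slot $K+j$. At that point system I holds exactly the long reserves, and system II holds all of them except the most imminent. By Lemma 4, system I then gains at least $c/2$. Therefore
$$U_0(\mathbf u_K)-U_0(\mathbf u_{K-1})\le O(d^n\eta^a)-\Omega(\eta^{\lfloor a\rfloor})<0,\tag{7}$$
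since $d=O(\ln(1/\eta))$ and $a>\lfloor a\rfloor$.

### B. Keeping $K$ Urgent Tasks Is Better than Keeping $K+1$

Suppose that $K<n$. Apply the coupling of Appendix E with $t=0$, $\mathbf u=\mathbf u_{K+1}$ and $r=K+1$.

Event 2 occurs if slots $0,\dots,d-2$ have no service opportunity and slots $1,\dots,d-1$ have no visit. So its probability is at least $q^{d-1}=\Omega(\eta^a)$.

At event 3, system I holds all $R$ reserves and nothing else, at the start of a slot no later than $k^2$. By Lemma 5, we may take $\Delta=O(k\eta^j)$. Inequality (6) gives
$$U_0(\mathbf u_K)-U_0(\mathbf u_{K+1})\le-\Omega(\eta^a)+O(k\eta^{\lfloor a\rfloor+1})<0.\tag{8}$$

### C. Completion of the Proof

Choose $\eta$ so small that (7), and (8) where it applies, hold for all $i=1,\dots,m$. All estimates are uniform in $T\ge N$ and $\omega\in[\varepsilon,1-\varepsilon]$, so one value of $\eta$ suffices.

By Lemma 2, the decision $L_i=n-K_i$ is strictly better than $L_i+1$. If $L_i\ge1$, it is also strictly better than $L_i-1$. Since $F(\mathbf s,\cdot)$ is convex by Theorem 1, $L_i$ is its unique minimizer. ∎
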